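# How Many Layers Serve Every Window? The Price of Population Reduction for Threshold Incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

A delivery platform that plans threshold incentives on request groups its riders into layers before it knows which days will be paid or where the tiers will sit. We ask how many layers are needed for a layer's award probabilities to be within $\varepsilon$ of its members', on average over riders, for every window and every tier. If award probabilities have slope at most $A$ in the normalized tier, the worst case over horizons and populations is $\exp\Theta(A^2\varepsilon^{-3}\log(1/\varepsilon))$. For requests with $K\le1/\varepsilon$ tiers it is $K^{\Theta(A^2/\varepsilon^3)}$. For bounded $K$ and $n\ge\max\{A^2,A/\varepsilon\}$ days it is $\exp\Theta(A\varepsilon^{-2}\min\{A/\varepsilon,\sqrt n\})$. The same counts bound the value lost by giving each layer one plan, under exponentially tilted responses and two-sided budget bands, and on long horizons they are necessary for this too. The result is a weak regularity lemma for rows that are probability laws. Its exponent is three, whereas the Frieze–Kannan lemma for means has exponent two. The extra power comes from the jump at the tier: Lipschitz payment rules have exponent two again.

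## 1 Introduction

A threshold incentive works on riders whose usual volume lies just below its tier, so different riders need different plans. The framework of Wu et al. (2026) keeps this choice tractable by merging riders into layers and selecting one plan per layer. Layers are formed from recent activity, and a request may then name any of the $2^n$ windows of an $n$-day horizon. Their end-to-end bound has four terms and does not cover the loss from layering, which they measure in simulation. Five layers keep 94.6% of the individual-level optimum overall, and 87.5% under a threshold response.

If the request were known, layering would cost nothing: with $K$ plans, group the riders by the plan they receive in the individual optimum. The difficulty is that one partition must serve all requests. Two riders with equal weekly totals can be far apart on a weekend. Two riders with equal means on every window can have different chances of reaching a tier. It is not evident that any number of layers independent of $n$ suffices.

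For mean completions the answer is classical. A population and a window select a rectangle of the rider–day matrix, so the layering error is a cut norm, and $2^{\Theta(1/\varepsilon^2)}$ layers are sufficient and necessary (Frieze and Kannan, 1999; Conlon and Fox, 2012). Award probabilities depend on each rider's joint law across days, which that matrix does not record. We determine the corresponding count for them.

**Contributions.** (i) Matching upper and lower bounds on the number of layers, in accuracy, slope and menu size, and the dependence on the horizon for bounded menus (Section 3). (ii) A fifth term for the loss decomposition of Wu et al., with incentive problems that attain its order (Section 4). (iii) A smaller bound for rules without jumps (Section 4).

## 2 Requests, layers and award probabilities

**Trajectories.** Rider $i\in[N]$ has an arbitrary no-offer law $P_i$ on trajectories $z\in\{0,\dots,M\}^n$. For a window $W\subseteq[n]$, let $Y_W=\sum_{d\in W}z_d$ count completions and $D_W=\sum_{d\in W}\mathbf 1\{z_d>0\}$ count active days. A *tier* is a pair $(y,k)\in\{0,\dots,nM\}\times\{0,\dots,n\}$, with award probability
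$$F_i^W(y,k)=P_i(Y_W\ge y,\ D_W\ge k).$$
Expected payments of fixed prizes, per-completion rates and attendance awards are linear combinations of these numbers.

**Layers.** A partition $\mathcal G$ puts rider $i$ in layer $l(i)$. The law $P_l$ of a layer is the average of its members' laws, and it defines $F_l^W$ and $\mathbb E_l$. For a set $T$ of tiers, put
$$\operatorname{err}(\mathcal G;W,T)=\frac1N\sum_i\max_{(y,k)\in T}\bigl|F_i^W(y,k)-F^W_{l(i)}(y,k)\bigr|.$$

**Slope.** A window is *$A$-regular* if
$$\frac1N\sum_i\max_yP_i(Y_W=y)\le\frac A{nM},\qquad\frac1N\sum_i\max_kP_i(D_W=k)\le\frac An.$$
This is the discrete form of a density bound for the normalized totals. The lower bounds below grow with $A$, so the condition cannot be dropped from a horizon-free result.

**The count.** Let $L^\star(\varepsilon,A,K,n)$ be the least $L$ with the following property. Every population on at most $n$ days, for any $N$ and $M$, has one partition into at most $L$ layers with $\operatorname{err}(\mathcal G;W,T)\le\varepsilon$ for all $A$-regular $W$ and all $|T|\le K$. The value $K=\infty$ means all tiers at once.

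Throughout, $A\ge1$, $0<\varepsilon\le\frac12$ and $K\ge2$. Logarithms are natural, and $c,C$ are positive absolute constants.

## 3 Award probabilities and the number of layers

Write
$$\Lambda(\varepsilon,A,n)=\frac A{\varepsilon^2}\min\Bigl\{\frac A\varepsilon,\sqrt n\Bigr\},\qquad K_\varepsilon=\min\{K,1/\varepsilon\}.$$

**Proposition 1 (Layers that serve every window).**

(i) *Upper bound.* $\log L^\star\le C\,\Lambda(\varepsilon,A,n)\log K_\varepsilon$.

(ii) *Lower bound for long horizons.* If $A\ge100$, $\varepsilon\le10^{-5}$ and $n\ge C(A/\varepsilon)^4\log K_\varepsilon$, then
$$\log L^\star\ge c\,A^2\varepsilon^{-3}\log K_\varepsilon .$$

(iii) *Lower bound for shorter horizons.* If $A\ge100$, $\varepsilon\le10^{-5}$ and $n\ge\max\{A^2,A/\varepsilon\}$, then $\log L^\star\ge c\,\Lambda(\varepsilon,A,n)$.

In (ii) and (iii), for every $N\ge2$ with $\log N$ at most the stated bound, some population of $N$ riders needs more than $N/2$ layers.

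Part (ii) matches (i), including the logarithm. Part (iii) matches (i) for bounded $K$, and is within a factor $\log K_\varepsilon$ in general. On long horizons, a worst-case population cannot even be halved until its size is exponential in $A^2\varepsilon^{-3}\log K_\varepsilon$. Beyond that scale, further riders and days do not raise the order of the exponent.

**Stable tests.** The upper bound holds for more than tiers. Represent a trajectory by
$$x=n^{-1/2}\bigl(z_d/M-\tfrac12,\ \mathbf 1\{z_d>0\}-\tfrac12\bigr)_{d\le n}\in\mathbb R^{2n},$$
so that $\|x\|_2^2\le\frac12$ and $Y_W,D_W$ extend to affine functions of $x$. Let $X_i$ be the vector of rider $i$, and $G$ an independent standard Gaussian vector. A *test* is a measurable $f:\mathbb R^{2n}\to[0,1]$. For $S\ge1$, a family $\mathcal F$ of tests is *$S$-stable* if
$$\frac1N\sum_i\sup_{f\in\mathcal F}\mathbb E|f(X_i+\sigma G)-f(X_i)|\le S\sigma\qquad\text{for all }\sigma>0.\tag{1}$$
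Convex combinations and complements preserve $S$, and pairwise products at most double it. The award events of an $A$-regular window are $2A$-stable (Lemma 1).

**The splitting rule.** A *check* gives each layer a list of at most $K$ tests, all taken from one $S$-stable family. Its error is
$$\frac1N\sum_i\max_f|\mathbb E_if-\mathbb E_{l(i)}f|,$$
where $f$ ranges over the list of layer $l(i)$. To *split* on a check, divide each layer according to the rider's maximizing test and the sign of the difference, breaking ties by a fixed order. This multiplies the number of layers by at most $2K$.

Start with one layer, and split whenever a check has error above $\varepsilon$. Lemma 2 shows that this happens at most $C\Lambda(\varepsilon,S,n)$ times, however the checks and their families are chosen. The rule can therefore be run on requests as they arrive.

**Why the exponent is three.** The informal reason is as follows. After Gaussian noise of size $\sigma$, a trajectory carries $O(\sigma^{-2})$ nats about its rider, in any dimension. Noise of size $\sigma\approx\varepsilon/A$ barely changes award probabilities. The hardest errors to detect sit in the strip of this width around the tier. The strip has probability about $\varepsilon$, so correcting an error $\varepsilon$ inside it reveals about $\varepsilon$ nats, more than the $\varepsilon^2$ given by Pinsker's inequality. A supply of $A^2/\varepsilon^2$ nats then lasts for $A^2/\varepsilon^3$ splits.

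## 4 Value given up by reduction: a fifth term

**Plans.** A request names a population $\mathcal I\subseteq[N]$, at most $K$ plans and a band $\mathcal B=[\underline b,\bar b]$. Plan $a$ has a payment $g_a$, an outcome $h_a$ and a response weight $w_a$. Its cost and value for rider $i$ are
$$c_i(a)=\frac{\mathbb E_i[w_ag_a]}{\mathbb E_i[w_a]},\qquad v_i(a)=\frac{\mathbb E_i[w_ah_a]}{\mathbb E_i[w_a]}.$$
Subtracting a no-offer baseline from $v_i$ changes none of the comparisons below. The request is *$(S,\theta)$-admissible* if these functions form an $S$-stable family of tests and every $w_a\ge\theta>0$.

This covers the response correction of Wu et al., applied rider by rider. Take $w_a\propto\exp(\lambda_a^\top\phi_W)$ with $\|\lambda_a\|_1\le\bar\lambda$ and the window-relative features
$$\phi_W=\Bigl(\frac{Y_W}{nM},\frac{D_W}n,\frac{Y_{W^c}}{nM},\frac{D_{W^c}}n\Bigr),$$
clipped to $[0,1]^4$. On an $A$-regular window, normalized ladders of increasing prizes or rates, valued by completions, are admissible with $S=2A+1+\bar\lambda$ and $\theta=e^{-\bar\lambda}$.

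Spend and value are summed over $\mathcal I$ and divided by $N$. Let $V^\star_{\rm ind}(\delta)$ be the best value of an individual assignment with spend in $\mathcal B_\delta=[\underline b+\delta,\bar b-\delta]$. Let $V^\star(\delta)$ be the same optimum with one plan per layer. An empty maximum is $-\infty$. For a request with a feasible individual assignment, put
$$\omega_{\rm ind}(\delta)=V^\star_{\rm ind}(0)-V^\star_{\rm ind}(\delta),\qquad\Delta_{\rm menu}=V^\star_{\rm ind}(0)-V^\star(0).$$

**Proposition 2 (The reduction term).**

(i) *Upper bound.* Every population has a partition into at most $K^{C\Lambda(\varepsilon,S,n)}$ layers with the following property. For every $(S,\theta)$-admissible request and every individual assignment, some layered portfolio has both spend and value within $E_r=8\varepsilon/\theta$ of it. Hence
$$\Delta_{\rm menu}\le\omega_{\rm ind}(E_r)+E_r.$$

(ii) *Lower bound.* On the populations of Proposition 1(ii), every partition into at most $N/2$ layers has $\Delta_{\rm menu}>\varepsilon$ on some $(2A,1)$-admissible menu of at most $K$ single-tier plans. This holds for every band containing the spend of the best individual assignment, however wide.

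Wu et al. (2026, Proposition 1) consider a planner that is $\eta$-optimal on the band $\mathcal B_{E_c}$, for tables whose four stage errors sum to $E_c$ in cost and $E_v$ in value. They show that its portfolio $\widehat a$ has true spend in $\mathcal B$ and value at least $V^\star(2E_c)-2E_v-\eta$, provided $V^\star(2E_c)$ is finite. Part (i) gives $V^\star(\delta)\ge V^\star_{\rm ind}(\delta+E_r)-E_r$. Thus, whenever $V^\star_{\rm ind}(2E_c+E_r)$ is finite,
$$V^\star_{\rm ind}(0)-v(\widehat a)\le\omega_{\rm ind}(2E_c+E_r)+E_r+2E_v+\eta.$$
The comparator is now the individual optimum.

**Proposition 3 (Rules without jumps).** Every population has a partition into at most $(2K)^{7A^2/\varepsilon^2}$ layers such that, for every window $W$ and all $f_1,\dots,f_K:[0,1]^4\to\mathbb R$ that are $A$-Lipschitz in the Euclidean norm,
$$\frac1N\sum_i\max_a\bigl|\mathbb E_if_a(\phi_W)-\mathbb E_{l(i)}f_a(\phi_W)\bigr|\le\varepsilon .$$
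No regularity of the window is required.

The exponent two cannot be lowered even for the rule $Y_W/n$ with $M=1$. Take the rows of an adjacency matrix as deterministic riders. A partition with error $\varepsilon$ on every window is then weakly $2\varepsilon$-regular, and Conlon and Fox (2012) give graphs on which this requires $2^{\Omega(1/\varepsilon^2)}$ parts. A slope bound on the payment rule therefore saves a full power of $\varepsilon$ over the same slope bound on the riders' award probabilities.

## 5 Related work

Weak regularity (Frieze and Kannan, 1999; Conlon and Fox, 2012) is the closest result. Its relative for covariance loss (Boedihardjo et al., 2024; Jain et al., 2022) has optimal error $1/\sqrt{\log L}$ with $L$ classes and extends to moments of fixed order. Both partition points and control moments, whereas we partition laws and control threshold probabilities. Leakage simulation handles arbitrary bounded tests (Vadhan and Zheng, 2013; Dwork et al., 2023). Its entropy argument gives $O(n\log(M+1)/\varepsilon^2)$ rounds here, which Lemma 2 replaces by $O(\Lambda)$. Decision calibration also conditions on best actions (Zhao et al., 2021). Its dimension-free form (Tang et al., 2025) requires losses approximable with bounded kernel norm and bounds sample size. Zhang and Misra (2022) and Hssaine et al. (2025) study the value of personalization for a given decision problem.

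Our proofs borrow several ideas. The entropy increment follows Tao (2006). Gaussian perturbation at the scale of a margin comes from PAC-Bayes analysis (Langford and Shawe-Taylor, 2002), and summing information over scales from Asadi et al. (2018). Proposition 3 adapts contraction with fixed inputs and adaptive losses (Rakhlin et al., 2011), in the vector form of Maurer (2016). The rounding in Proposition 2 is the Shapley–Folkman argument (Starr, 1969). Hiding data behind a nearly orthogonal query matrix is familiar from sketching lower bounds (Andoni et al., 2020).

## 6 Conclusion

One partition can serve all regular windows and all tiers with a number of layers independent of the horizon. The logarithm of that number has order $A^2\varepsilon^{-3}\log(1/\varepsilon)$. For bounded menus, the worst-case error of $L$ layers thus decays as $(\log L)^{-1/3}$, against $(\log L)^{-1/2}$ for means and Lipschitz rules.

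These bounds are asymptotic and worst-case, and they treat the riders' laws as known. They do not conflict with good results from five layers on a particular population over seven days. We do not settle the factor $\log K_\varepsilon$ on intermediate horizons or the range $n<\max\{A^2,A/\varepsilon\}$, and we do not give an efficient search for a violated window.

## References

- A. Andoni, C. Burns, Y. Li, S. Mahabadi and D. Woodruff. Streaming complexity of SVMs. arXiv:2007.03633, 2020.
- A. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
- M. Boedihardjo, T. Strohmer and R. Vershynin. Covariance's loss is privacy's gain. *Found. Comput. Math.* 24, 2024.
- D. Conlon and J. Fox. Bounds for graph regularity and removal lemmas. *Geom. Funct. Anal.* 22, 2012.
- C. Dwork, D. Lee, H. Lin and P. Tankala. From pseudorandomness to multi-group fairness and back. arXiv:2301.08837, 2023.
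- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
- C. Hssaine, Y. Hu and C. Pike-Burke. On the limited cost of consistency in points-based rewards programs. arXiv:2506.03911, 2025.
- V. Jain, A. Sah and M. Sawhney. Optimal minimization of the covariance loss. arXiv:2205.01773, 2022.
- J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NeurIPS*, 2002.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- A. Rakhlin, K. Sridharan and A. Tewari. Online learning: stochastic, constrained, and smoothed adversaries. *NeurIPS*, 2011.
- R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37, 1969.
- J. Tang, J. Wu, Z. S. Wu and J. Zhang. Dimension-free decision calibration for nonlinear loss functions. arXiv:2504.15615, 2025.
- T. Tao. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.* 1, 2006.
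- J. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.* 83, 1979.
- S. Vadhan and C. J. Zheng. A uniform min-max theorem with applications in cryptography. *CRYPTO*, 2013.
- Z. Wu et al. A general framework for budgeted threshold incentives on request. arXiv:2609.29724, 2026.
- W. Zhang and S. Misra. Coarse personalization. arXiv:2204.05793, 2022.
- S. Zhao, M. Kim, R. Sahoo, T. Ma and S. Ermon. Calibrating predictions to decisions. *NeurIPS*, 2021.

## A Upper bound: stability and splitting

**Lemma 1 (Tiers are stable).** For an $A$-regular window, the tests $\mathbf 1\{Y_W>y-\frac12,\ D_W>k-\frac12\}$ form a $2A$-stable family. The tests $\mathbf 1\{Y_W>y-\frac12\}$ form an $A$-stable family.

*Proof.* Adding $\sigma G$ perturbs $Y_W$ by a centred Gaussian with standard deviation at most $s=\sigma nM$. Let $\alpha_i=\max_yP_i(Y_W=y)$, and let $\bar\Phi$ be the normal tail, which is convex on $[0,\infty)$. Rider $i$ crosses a given half-integer with probability at most
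$$2\alpha_i\sum_{j\ge0}\bar\Phi\Bigl(\frac{j+1/2}s\Bigr)\le2\alpha_i\int_0^\infty\bar\Phi(u/s)\,du\le\alpha_is.$$
The average over riders is at most $A\sigma$. The same argument applies to $D_W$, and a union bound combines the two. ∎

**Lemma 2 (Few splits).** Start with one layer and split on $m$ checks in turn, with errors $e_1,\dots,e_m$. Each check may use its own $S$-stable family. Then
$$\sum_te_t\le C\min\bigl\{(Sm)^{2/3},\ (Sm\sqrt n)^{1/2}\bigr\}.$$
In particular, if every $e_t>\varepsilon$, then $m\le C\Lambda(\varepsilon,S,n)$.

*Proof.* *Step 1: the error as a difference of expectations.* Draw a uniform rider, and draw $X$ from that rider's law. Let $\ell_t$ be the rider's layer after $t$ splits, so that $\ell_t$ determines $\ell_{t-1}$. Let $f_\ell$ be the maximizing test that created layer $\ell$, multiplied by its sign. Given $\ell_{t-1}$, draw a copy $\ell_t'$ of $\ell_t$ independently of everything else. Since $X$ has the layer's law given $\ell_{t-1}$,
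$$e_t=\mathbb E\bigl[f_{\ell_t}(X)-f_{\ell_t'}(X)\bigr].\tag{2}$$

*Step 2: smoothing.* Fix $\sigma_0>0$. Put $\sigma_j=2^j\sigma_0$ and $X^j=X+B(\sigma_j^2)$, where $B$ is an independent standard Brownian motion in $\mathbb R^{2n}$. Let $e_{t,j}$ be (2) with $X^j$ in place of $X$. Given the rider, both $\ell_t$ and $\ell_t'$ are independent of $(X,B)$. Hence (1) gives
$$\mathbb E|f_\ell(X^j)-f_\ell(X)|\le S\sigma_j\qquad\text{for }\ell=\ell_t\text{ and for }\ell=\ell_t'.\tag{3}$$
In particular $e_t\le e_{t,0}+2S\sigma_0$.

*Step 3: one scale.* For laws $\mu,\nu$ and a bounded function $H$, Cauchy–Schwarz and $\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\mathrm{KL}(\mu\Vert\nu)$ give
$$|\mathbb E_\mu H-\mathbb E_\nu H|^2\le2(\mathbb E_\mu H^2+\mathbb E_\nu H^2)\,\mathrm{KL}(\mu\Vert\nu).\tag{4}$$
Let $\mu$ and $\nu$ be the laws of $(\ell_t,X^j,X^{j+1})$ and $(\ell_t',X^j,X^{j+1})$, and take $H(\ell,x,x')=f_\ell(x)-f_\ell(x')$. Since $|H|\le1$, (3) bounds both second moments by $3S\sigma_j$. The increment $X^{j+1}-X^j$ is independent of $(\ell_t,X^j)$, so
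$$\mathrm{KL}(\mu\Vert\nu)=I(\ell_t;X^j\mid\ell_{t-1})=:\iota_{t,j}.$$
Therefore $|e_{t,j}-e_{t,j+1}|\le(12S\sigma_j\iota_{t,j})^{1/2}$.

*Step 4: the information available.* The chain rule, data processing and the Gaussian channel bound in dimension $2n$ with $\mathbb E\|X\|^2\le\frac12$ give
$$\sum_t\iota_{t,j}=I(\ell_m;X^j)\le I(X;X^j)\le I_j:=n\log\Bigl(1+\frac1{4n\sigma_j^2}\Bigr)\le\frac1{4\sigma_j^2}.$$
In particular $\iota_{t,j}\to0$ as $j\to\infty$, and (4) with $H=f_\ell(x)$ gives $e_{t,j}\to0$.

*Step 5: conclusion.* Telescope over $j$ and apply Cauchy–Schwarz over $t$:
$$\sum_te_t\le2S\sigma_0m+\sum_{j\ge0}(12Sm\sigma_jI_j)^{1/2}.$$
With $I_j\le1/(4\sigma_j^2)$ the series is geometric and at most $6(Sm/\sigma_0)^{1/2}$. Taking $\sigma_0=(Sm)^{-1/3}$ gives $8(Sm)^{2/3}$.

Alternatively, take $\sigma_0=2^{-k}/(2\sqrt n)$ and let $k\to\infty$. The bound becomes
$$(6Sm\sqrt n)^{1/2}\sum_{j\in\mathbb Z}\bigl(2^j\log(1+4^{-j})\bigr)^{1/2},$$
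and this series converges at both ends. ∎

### Proof of Proposition 1(i)

*Step 1: at most $K$ tiers.* While some regular $W$ and some $|T|\le K$ have error above $\varepsilon$, split on them. By Lemmas 1 and 2, the process stops with at most $(2K)^{C\Lambda(\varepsilon,A,n)}$ layers.

*Step 2: all tiers.* Fix a window and a layer $l$. Group the values $y$ by $\lfloor4F_l^W(y,0)/\varepsilon\rfloor$. There are at most $4/\varepsilon+1$ groups, each an interval, and we keep both ends of each. Do the same for $k$, and give the layer the list of all pairs of retained values.

Every tier lies coordinatewise between two listed tiers whose layer probabilities differ by at most $\varepsilon/2$. By monotonicity, a rider's error over all tiers exceeds its error on the list by at most $\varepsilon/2$. So a window with error above $\varepsilon$ yields a check with error above $\varepsilon/2$ and lists of length at most $4(4/\varepsilon+1)^2$. Lemma 2 gives $\log L^\star\le C\Lambda(\varepsilon,A,n)\log(1/\varepsilon)$ for every $K$. ∎

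## B Lower bounds

Both proofs use one observation. A partition into at most $N/2$ layers contains at least $N/4$ disjoint pairs of riders who share a layer. At any tier, the errors of such a pair $i,i'$ sum to at least $|F_i^W-F_{i'}^W|$. Both constructions are regular rider by rider, so they remain regular on every subpopulation.

### B.1 Proof of Proposition 1(ii)

*Step 1: parameters.* Take $M=1$, so that $Y_W=D_W$. Replace $K$ by $\min\{K,\lfloor1/(400\varepsilon)\rfloor\}$. The new $\log K$ is at least $\frac14\log K_\varepsilon$. Let $J$ be the largest multiple of $K$ at most $1/(400\varepsilon)$, and $r$ the largest odd integer at most $(AJ/256)^2$. Then
$$J\ge\frac1{800\varepsilon}\ge125,\qquad r\ge\frac13\Bigl(\frac{AJ}{256}\Bigr)^2,\qquad rJ\ge cA^2\varepsilon^{-3}.$$

*Step 2: a calendar.* Let $\zeta$ be uniform on $\{\pm1\}^{r\times K}$. For a word $s\in[K]^r$ and a pair $(t,u)\in[r]\times[K]$,
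$$\Pr\Bigl(\sum_{t'}\zeta_{t',s_{t'}}>0,\ \zeta_{t,u}=1\Bigr)=\frac14+\beta\mathbf 1\{s_t=u\},\qquad\beta=\frac{\mathbb E|\sum_{t'}\zeta_{t',1}|}{4r}.$$
Second and fourth moments give $1/(8\sqrt r)\le\beta\le1/(4\sqrt r)$.

Draw $n_0=\lceil2^{16}r^2\log K\rceil$ independent copies of $\zeta$, one for each *pattern day*. Let $Z_s$ be the set of pattern days on which the first event holds, and $V_{t,u}$ the set on which the second holds. Put $b=\beta n_0>5000$. By Hoeffding's inequality,
$$\Bigl||Z_s\cap V_{t,u}|-\frac{n_0}4-b\mathbf 1\{s_t=u\}\Bigr|\le\frac b{16}\qquad\text{for all }s,t,u\tag{5}$$
fails with probability at most $2rK^{r+1}K^{-8r}<1$. Fix a draw on which it holds.

Put $\Delta=\lceil2b\rceil$ and add $(J+1)\Delta\le3n_0$ *common days*. The window $W_{t,u}$ consists of $V_{t,u}$ and all common days. The horizon is $n=n_0+(J+1)\Delta\le C(A/\varepsilon)^4\log K$.

*Step 3: riders.* Divide the *levels* $j\in[J]$ into $J/K$ groups of size $K$. A rider is specified by permutations $\pi_{t,\gamma}$ of $[K]$, one for each $t\in[r]$ and each group $\gamma$. The level in position $\nu$ of group $\gamma$ receives the word $(\pi_{t,\gamma}(\nu))_{t\le r}$.

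The rider draws a uniform level $j$, with word $s$, and works on the days $Z_s$. The rider also works on $j\Delta+U$ common days, where $U$ is uniform on $\{0,\dots,\lceil b/16\rceil-1\}$.

Call level $j$ *raised* in $W_{t,u}$ if $s_t=u$. Each group has exactly one raised level, in position $\pi_{t,\gamma}^{-1}(u)$. With $\mu_j=n_0/4+j\Delta$, (5) gives, on level $j$,
$$Y_W-\mu_j\in\begin{cases}[15b/16,\ 9b/8]&\text{if }j\text{ is raised},\\ [-b/16,\ b/8]&\text{otherwise.}\end{cases}\tag{6}$$

*Step 4: regularity.* By (6), different levels have disjoint ranges. Every atom of $Y_W$ therefore has mass at most $16/(Jb)$, and
$$\frac{16n}{Jb}=\frac{16}{J\beta}+\frac{16(J+1)\Delta}{Jb}\le\frac{128\sqrt r}J+33\le A.$$

*Step 5: a separated population.* Call two permutations *close* if they agree in more than $K/2$ positions. By a union bound, a uniform permutation is close to a fixed one with probability at most
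$$p=\frac1{(\lfloor K/2\rfloor+1)!}\le\min\{\tfrac12,K^{-K/8}\}.$$
A rider has $B=rJ/K$ permutations, and $[B]$ has at most $2^{B/2}$ subsets of size at most $B/10$. So a uniformly chosen rider is close to a fixed one in at least $0.9B$ permutations with probability at most
$$2^{B/2}p^{0.9B}\le p^{0.4B}\le K^{-rJ/20}.$$
Greedy selection gives at least $K^{rJ/20}$ riders, no two of which are related in this way. Any two of them have different raised levels for at least a twentieth of the triples $(t,u,\gamma)$. Take any $N$ of these riders.

*Step 6: conclusion.* Given at most $N/2$ layers, averaging yields a triple $(t,u,\gamma)$ on which at least $N/80$ disjoint same-layer pairs have different raised levels. Let $W=W_{t,u}$, and let $T$ consist of the $K$ tiers $(\lceil\mu_j+b/2\rceil,0)$ with $j$ in group $\gamma$. By (6), the award probability at tier $j$ is
$$\frac{J-j+\mathbf 1\{j\text{ is raised}\}}J.$$
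Each of these pairs differs by $1/J$ at some tier of $T$. Hence $\operatorname{err}(\mathcal G;W,T)\ge1/(80J)>\varepsilon$. ∎

### B.2 Proof of Proposition 1(iii)

*Step 1: parameters.* The count $L^\star$ is nondecreasing in $n$, and $\lfloor(A/(800\varepsilon))^2\rfloor\ge\max\{A^2,A/\varepsilon\}$. We may therefore assume $\sqrt n\le A/(800\varepsilon)$.

Let $p$ be the largest power of four at most $n/8$, so that $p>n/32$. Put $J=\lceil3\sqrt n/A\rceil\le4\sqrt n/A$. Let $q$ be the largest power of four at most $\min\{p/16,(200\varepsilon J)^{-2}\}$. Both entries of this minimum are at least $A^2/(800^2\varepsilon^2n)\ge1$, the first because $n\ge A/\varepsilon$. Consequently
$$J\sqrt q\le\frac1{200\varepsilon},\qquad Q:=Jqp\ge\frac{cA\sqrt n}{\varepsilon^2}.$$

*Step 2: sign matrices.* Let $H_k$ be the Sylvester Hadamard matrix of order $k$. Multiplying $H_4$ on the right by the sign matrix $\mathbf 1\mathbf 1^\top-2I$ gives $2\operatorname{diag}(1,-1,-1,-1)H_4$. Kronecker powers give two $q\times q$ sign matrices whose product is $\sqrt q\,\Gamma$, with $\Gamma$ Hadamard.

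Take the rows of the first matrix and the columns of the second, and repeat each entry $p/q$ times. Scale the columns by $4\sqrt{q/p}\le1$. This yields $w_r\in\{\pm1\}^p$ and $a_s\in[-1,1]^p$, for $r,s\in[q]$, with
$$\langle w_r,a_s\rangle=4\sqrt p\,\Gamma_{rs}.$$

*Step 3: a separated set.* Let $\mathcal C=\{b\in[-1,1]^p:\|H_pb\|_\infty\le\sqrt p\}$. The map $b\mapsto(b,H_pb/\sqrt p)$ multiplies lengths by $\sqrt2$ and sends $\mathcal C$ onto a $p$-dimensional central section of $[-1,1]^{2p}$. Every such section has volume at least $2^p$ (Vaaler, 1979). Hence $\operatorname{vol}\mathcal C\ge1$.

The matrix $O=I_J\otimes(\Gamma/\sqrt q)\otimes(H_p/\sqrt p)$ is orthogonal. So the set $\{b\in\mathbb R^Q:\|Ob\|_1\le Q/12\}$ has volume $(Q/6)^Q/Q!\le(e/6)^Q<2^{-Q}$. Fewer than $2^Q$ translates of it leave a nonempty open part of $\mathcal C^{Jq}$ uncovered. We can therefore choose $2^Q$ rational points $b=(b_{j,s})\in\mathcal C^{Jq}$ with
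$$\|O(b-b')\|_1>Q/12\qquad\text{for }b\ne b'.\tag{7}$$
Any $N$ of them will be the riders. Choose $M\ge n$ so that $M/2$ and all entries of $Ma_s/2$ and $Mb/2$ are integers. Put $R=M\sqrt p/2$.

*Step 4: riders and windows.* Rider $b$ draws $j\in[J]$, $s\in[q]$ and $\chi\in\{\pm1\}$ uniformly and forms $u=\chi(a_s,b_{j,s})\in[-1,1]^{2p}$. Coordinate $k$ occupies two days, marked $+$ and $-$, with $M(1\pm u_k)/2$ completions.

The other $n-4p\ge n/2$ days are common. Their total $U$ is uniform on the $2R$ integers in $[(12j-1)R,(12j+1)R)$. The number of active common days is independent and uniform on the integers in $(n/4,n/2]$. These choices can always be realized, since $n\le U\le7JM\sqrt p\le nM/10$.

For $r\in[q]$ and $t\in[p]$, concatenate $w_r$ and row $t$ of $H_p$ into a sign vector of length $2p$. The window $W_{r,t}$ contains the day with that sign from each pair, and all common days. Put $\beta_{jst}=(H_pb_{j,s})_t/\sqrt p\in[-1,1]$ and $\xi=U/R-12j\in[-1,1)$. Then
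$$\frac{Y_W-Mp}R-12j=\chi(4\Gamma_{rs}+\beta_{jst})+\xi.\tag{8}$$
The right side lies in $[2,6)$ if $\chi=\Gamma_{rs}$, and in $[-6,-2)$ otherwise.

*Step 5: regularity.* By (8), $Y_W$ determines $j$ and $\chi\Gamma_{rs}$. Its atoms thus have mass at most $1/(4JR)$, which is at most $A/(nM)$ because $J\ge3\sqrt n/A$ and $p>n/32$. The atoms of $D_W$ have mass at most $5/n$.

*Step 6: conclusion.* By (8), the tier $(Mp+(12j+4)R,0)$ in window $W_{r,t}$ has award probability
$$\frac{J-j}J+\frac1{2Jq}\sum_s\frac{1+\Gamma_{rs}\beta_{jst}}2=\frac{J-j}J+\frac1{4J}+\frac{(Ob)_{jrt}}{4J\sqrt q}.$$
By (7), two riders differ by more than $1/(48J\sqrt q)>4\varepsilon$ on average over the $Q$ triples $(j,r,t)$. With $N/4$ disjoint same-layer pairs, some single tier has error above $\varepsilon$. ∎

## C Proof of Proposition 2

**(i) Upper bound.**

*Step 1: the partition.* For an admissible request, the at most $3K$ tests $w_ag_a$, $w_ah_a$ and $w_a$ form a $2S$-stable family. Split while any such list has error above $\varepsilon$. By Lemma 2, this stops at a partition $\mathcal G_0$ with at most $(6K)^{C\Lambda(\varepsilon,S,n)}$ layers.

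Cut these layers into pieces of at most $\lceil\varepsilon N\rceil$ riders, which adds at most $1/\varepsilon$ layers. The pieces form the required partition. If $\varepsilon N\le1$, they are single riders and nothing is lost. Otherwise each piece has at most $2\varepsilon N$ riders.

*Step 2: table errors.* Fix a request. Let $\delta_i$ be rider $i$'s largest error on these tests relative to its layer $l$ of $\mathcal G_0$, so that $\sum_i\delta_i\le\varepsilon N$. Put $\bar c_l(a)=\mathbb E_l[w_ag_a]/\mathbb E_l[w_a]\in[0,1]$. Then
$$|c_i(a)-\bar c_l(a)|=\frac{|(\mathbb E_i-\mathbb E_l)[w_ag_a-\bar c_l(a)w_a]|}{\mathbb E_i[w_a]}\le\frac{2\delta_i}\theta,$$
and likewise for values.

*Step 3: a fractional portfolio.* Fix an individual assignment. For each piece $G$ meeting $\mathcal I$, let $p_G(a)$ be the share of $G\cap\mathcal I$ that receives plan $a$. Consider the fractional portfolio that gives plan $a$ to all of $G\cap\mathcal I$ with weight $p_G(a)$. On the tables $(\bar c_l,\bar v_l)$ it has the same spend and value as the individual assignment. By Step 2, their true totals differ by at most $4\varepsilon/\theta$.

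*Step 4: rounding.* The fractional portfolios with this true spend and value form a polytope, defined by nonnegativity, one equation per piece and two further equations. The number of nonzero weights at a vertex is at most the number of equations, so at most two pieces are fractional there. Giving each of them a single plan changes either total by at most $4\varepsilon$. The overall change is at most $8\varepsilon/\theta$. ∎

**(ii) Lower bound.** Use the window and group from Step 6 of Appendix B.1, with $\mathcal I=[N]$. For each level $j$ of the group, offer a unit prize at $\tau_j=\lceil\mu_j+3b/2\rceil$. A rider who would fall short by at most $\rho=\lfloor b\rfloor$ completions makes up the difference. With uplift measured in units of $\rho$, this is the plan
$$w_j=1,\qquad g_j=\mathbf 1\{Y_W\ge\tau_j-\rho\},\qquad h_j=\frac1\rho\sum_{k=1}^\rho\mathbf 1\{\tau_j-\rho\le Y_W\le\tau_j-k\}.$$
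Placing all cuts at half-integers, Lemma 1 shows that these tests are $2A$-stable.

By (6), on level $j$ the shortfall $\tau_j-Y_W$ lies in $[\rho/4,\rho]$ if $j$ is raised, and exceeds $\rho$ otherwise. On lower levels it exceeds $\rho$, and on higher levels it is negative. Thus $v_i(j)\ge1/(4J)$ when $j$ is rider $i$'s raised level, and $v_i(j)=0$ otherwise.

The best individual assignment gives every rider the plan of the raised level. A layered portfolio fails to do so for at least one rider in each of $N/80$ disjoint pairs. It therefore loses at least $1/(320J)>\varepsilon$, even if it may ignore the budget. ∎

## D Proof of Proposition 3

*Step 1: a martingale.* Split while some window and some $K$ rules have error above $\varepsilon$. Suppose this happens $m$ times, with windows $W_1,\dots,W_m$, and use the notation of (2). The windows do not depend on the random rider. Put
$$\xi_t(x)=f_{\ell_t}(x)-\mathbb E[f_{\ell_t}(x)\mid\ell_{t-1}].$$
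Then
$$m\varepsilon<\sum_te_t=\mathbb E\sum_t\xi_t(X)\le\mathbb E\max_x\sum_t\xi_t(x),$$
where $x$ ranges over the finitely many trajectory vectors.

*Step 2: one replacement.* Let $u_t(x)$ be the linear part of $\phi_{W_t}$. Let $\gamma_1,\dots,\gamma_m$ be independent standard Gaussian vectors in $\mathbb R^4$, independent of the rider, and put $\kappa=\sqrt{2\pi}A$. Condition on $\ell_{t-1}$, and let $H$ be any fixed function. The difference $f_{\ell_t}-f_{\ell_t'}$ has a symmetric law and is $2A$-Lipschitz in $u_t$. Hence
$$\begin{aligned}\mathbb E\max_x[H+\xi_t]&\le\mathbb E\max_x[H+f_{\ell_t}-f_{\ell_t'}]\\&\le\tfrac12\max_{x,x'}\bigl[H(x)+H(x')+2A\|u_t(x)-u_t(x')\|_2\bigr]\\&\le\tfrac12\mathbb E\max_{x,x'}\bigl[H(x)+H(x')+\kappa|\langle\gamma_t,u_t(x)-u_t(x')\rangle|\bigr]\\&=\mathbb E\max_x\bigl[H(x)+\kappa\langle\gamma_t,u_t(x)\rangle\bigr].\end{aligned}$$
The first and third lines use Jensen's inequality. The last line exchanges $x$ and $x'$ to remove the absolute value, and then uses the symmetry of $\gamma_t$.

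*Step 3: conclusion.* Apply Step 2 for $t=m,m-1,\dots,1$, with
$$H=\sum_{s<t}\xi_s+\kappa\sum_{s>t}\langle\gamma_s,u_s\rangle.$$
This function is fixed given $\ell_{t-1}$ and $\gamma_{t+1},\dots,\gamma_m$. Each linear map $u_t$ has squared Frobenius norm $2$, and $\|x\|_2^2\le\frac12$. Therefore
$$m\varepsilon<\kappa\,\mathbb E\max_x\sum_t\langle\gamma_t,u_t(x)\rangle\le\kappa\sqrt m.$$
So $m<2\pi A^2/\varepsilon^2$, and the process stops with at most $(2K)^{7A^2/\varepsilon^2}$ layers. ∎
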